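# Ekeland's variational principle for nondominated solutions with discontinuous ordering structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational principle of Bao, Eichfelder, Soleimani and Tammer for approximately nondominated solutions yields an exact solution of a scalarized problem only. We obtain a nondominated solution of the perturbed *vector* problem, assuming neither continuity nor monotonicity of the ordering map. Consider Lipschitz objectives with values in an $n$-dimensional space, $n\ge2$, and a family of proper closed convex cones containing a common ball around the perturbation direction. We show that such a principle holds uniformly for all ordering maps with values in the family if and only if the union of any two of the cones is convex. A perturbation of order $(\log(1/\varepsilon))^{-2/n}$ then suffices, and this order is optimal in the worst case. In normed spaces, for families of closed convex cones with convex pairwise unions and finite length, we determine the sharp localization radius. This follows from a theorem on possibly nonconvex domination sets, which also recovers the principles of the same authors for minimal solutions.

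**Key Words:** Vector optimization, Variable ordering structure, Ekeland's variational principle, Nondominated solution, Nonlinear scalarization.

**Mathematics subject classifications (MSC 2020):** 90C29, 49J53, 90C26.

## 1 Introduction

Ekeland's principle [7] places an exact solution of a slightly perturbed problem near every approximate solution of a scalar problem. Tammer [13] extended it to fixed ordering structures by nonlinear scalarization. For variable ordering structures, which go back to Yu [14] (see also [6]), one has to distinguish minimal from nondominated solutions.

We work under two standing assumptions.

**(A1)** $(\Omega,d)$ is a complete metric space, $Y$ is a real normed space with closed unit ball $\mathbb B$, $f:\Omega\to Y$, $k\in Y\setminus\{0\}$, and $\varepsilon,\lambda>0$.

**(A2)** The map $C:Y\rightrightarrows Y$ is such that every member $A$ of $\mathcal C:=\{C(y)\mid y\in f(\Omega)\}$ is closed and satisfies $0\in A$, $A+[0,\infty)k\subset A$ and $(-\infty,0)k\cap A=\emptyset$.

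The problem under consideration is
$$\varepsilon k\text{–Min } f(x)\quad\text{subject to } x\in\Omega \text{ with respect to } C. \tag{VVOP}$$

Bao, Eichfelder, Soleimani and Tammer [1], improving on [12], proved principles for minimal solutions (Theorems 3.8 and 3.12 there). These reduce the problem to the domination set at the initial point by an inclusion hypothesis. Further principles, under inclusion or monotonicity conditions on $C$, appear in [2, 3].

For nondominated solutions, [1, Theorem 4.7] allows an ordering map that merely has a closed graph, but its conclusion concerns a scalarized problem. Durea, Günther, Strugariu and Tammer [5, Theorem 3.1] weakened the hypotheses and kept the scalarized conclusion. In their concluding section they ask for a formulation in terms of nondominated solutions of a perturbed problem.

The aim of this paper is to answer this question with hypotheses on the *range* $\mathcal C$ alone, so that the sets may be assigned to the points arbitrarily. Let $f$ be $L$-Lipschitz, let $\mathcal C$ consist of convex cones, and let $\lambda$ be the weight of the perturbation.

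1. Suppose that pairwise unions in $\mathcal C$ are convex and that $\mathcal C$ has finite length $V$, as defined in Section 2. Then every $\varepsilon k$-nondominated solution lies within $(\varepsilon/\lambda)e^{LV/\lambda}$ of a nondominated solution of the perturbed problem. This radius is sharp.
2. Suppose that $2\le\dim Y=n<\infty$ and that all cones contain $k+\rho\mathbb B$. Then finite length is not needed, and the radius is $(4\varepsilon/\lambda)\exp(c_n(L/(\rho\lambda))^{n/2})$. The exponent $n/2$ is sharp. Nonconvex unions are allowed if $\lambda\ge6L\sqrt{\delta/\rho}$, where $\delta$ measures their nonconvexity.
3. For the spaces and cones in item 2, a uniform principle for all $\lambda>0$ holds exactly when pairwise unions are convex. In every infinite-dimensional space it fails even for some nested family.

In particular, the hypotheses of [1, Theorem 4.7] do not imply its vector analogue with weight and radius $\sqrt\varepsilon$. We do not treat the quasimetric setting of [2, 3].

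Section 2 collects the tools. Section 3 contains the variational principles, and Section 4 shows their sharpness. Section 5 gives a necessary optimality condition.

## 2 Preliminaries

**Definition 2.1.** Let $B:Y\rightrightarrows Y$ and $\eta>0$.

(a) A point $\bar x\in\Omega$ is *$\eta k$-nondominated* with respect to $B$ iff $f(\bar x)-\eta k-f(x)\notin B(f(x))\setminus\{0\}$ for all $x\in\Omega$.

(b) A point $x_\varepsilon\in\Omega$ is a *$\lambda$-Ekeland point* with respect to $B$ iff
$$f(x_\varepsilon)\notin f(x)+\lambda d(x,x_\varepsilon)k+B(f(x))\quad\text{for all }x\in\Omega\setminus\{x_\varepsilon\}.$$

When no map is named, $B=C$ is meant.

Part (b) says that $x_\varepsilon$ is a strictly nondominated solution for $f+\lambda d(\cdot,x_\varepsilon)k$. Each competitor $x$ keeps its domination set $B(f(x))$, as in the framework of [5]. If $B(y+tk)\subset B(y)$ for all $y$ and $t\ge0$, the property also holds with $B$ evaluated at the perturbed values.

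Given $\bar x$, we write
$$g(x):=f(x)-f(\bar x),\qquad |x|:=d(x,\bar x).$$
We use the functional of [8], $\varphi_A(y):=\inf\{t\in\mathbb R\mid y\in tk-A\}$. The following properties are standard; see [9, Section 2.3].

**Lemma 2.2.** *Let $A,A'$ be sets as in* (A2).

(a) *One has $\varphi_A(y)\le t$ iff $tk-y\in A$. Moreover, $\varphi_A(0)=0$, $\varphi_A(y+tk)=\varphi_A(y)+t$ and $\varphi_{A\cup A'}=\min\{\varphi_A,\varphi_{A'}\}$. If $A+b\subset A$, then $\varphi_A(y-b)\le\varphi_A(y)$.*

(b) *If $A$ is a convex cone containing $k+\rho\mathbb B$ with $\rho>0$, then $\varphi_A$ is finite, sublinear and $1/\rho$-Lipschitz. Moreover, $\varphi_A(y)=\max_{w\in W_A}w(y)$, where*
$$W_A:=\{w\in Y^*\mid w\ge0\text{ on }A,\ w(k)=1\}=\partial\varphi_A(0).$$

As in [1, Lemma 4.3], an $\varepsilon k$-nondominated point $\bar x$ satisfies
$$\varphi_{C(f(x))}(g(x))\ge-\varepsilon\quad\text{for all }x\in\Omega. \tag{1}$$
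Indeed, otherwise $-tk-g(x)\in C(f(x))$ for some $t>\varepsilon$. Then $-\varepsilon k-g(x)\in C(f(x))$, and this vector is nonzero because $(\varepsilon-t)k\notin C(f(x))$.

Write $u\prec x$ iff $u\ne x$ and $f(x)-f(u)-\lambda d(u,x)k\in B(f(u))$. This relation need not be transitive. Lemma 2.2(a) gives
$$u\prec x,\quad A+B(f(u))\subset A\quad\Longrightarrow\quad\varphi_A(g(u))+\lambda d(u,x)\le\varphi_A(g(x)). \tag{2}$$
Call $S\subset\Omega$ *invariant* iff $x\in S$ and $u\prec x$ imply $u\in S$.

**Lemma 2.3.** *Let $S$ be nonempty, closed and invariant. Let $\Phi:S\to\mathbb R$ be lower semicontinuous (l.s.c.) and bounded below, with $\Phi(u)+\lambda d(u,x)\le\Phi(x)$ whenever $u\prec x\in S$. Then $S$ contains a $\lambda$-Ekeland point with respect to $B$.*

*Proof.* Ekeland's principle [7] gives $x_\varepsilon\in S$ with $\Phi(u)+\lambda d(u,x_\varepsilon)>\Phi(x_\varepsilon)$ for all $u\in S\setminus\{x_\varepsilon\}$. By invariance, no $u\in\Omega$ satisfies $u\prec x_\varepsilon$. □

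Restriction to an invariant set is also used in the proof of [1, Theorem 3.12]. Our main task is to construct a small invariant set when no single domination set controls the others.

**Definition 2.4.** For $A\subset A'$, the *gap* $e(A',A)$ is the least $c\ge0$ with $\varphi_A\le\varphi_{A'}+c\|\cdot\|$ on $Y$, and is $+\infty$ if there is none. Let $\mathcal U$ be the set of unions of nonempty finite subfamilies of $\mathcal C$. The *length* of $\mathcal C$ is
$$V:=\sup\Big\{\sum_{i=1}^m e(A_{i-1},A_i)\ \Big|\ m\ge0,\ A_0\supset\dots\supset A_m\text{ in }\mathcal U\Big\}.$$

Thus $V=0$ iff $\mathcal C$ is a singleton. The length does not depend on how often $C$ switches between its values.

## 3 Variational principles for $\varepsilon k$-nondominated solutions

### 3.1 Families of finite length

As in [1, Theorem 3.8], we allow an auxiliary map $B$ in the conclusion, in order to cover nonconvex sets. The main case is $B=C$. If the members of $\mathcal C$ are convex cones and $B=C$, condition (A3) below says exactly that their pairwise unions are convex.

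**Theorem 3.1 (Variational principle, normed spaces).** *Consider* (VVOP) *under* (A1) *and* (A2), *and let $\bar x$ be $\varepsilon k$-nondominated. Assume:*

**(A3)** *$B:Y\rightrightarrows Y$ satisfies $C(y)+B(y')\subset C(y)\cup C(y')$ for all $y,y'\in f(\Omega)$.*

**(A4)** *$\varphi_A\circ g$ is l.s.c. for each $A\in\mathcal C$. This holds, for instance, if $f$ is continuous.*

**(A5)** *Either $V=0$ and $r=\varepsilon/\lambda$, or there are $r>\varepsilon/\lambda$ and a nondecreasing $\omega:(0,r]\to(0,\infty)$ such that $\|g(x)\|\le\omega(|x|)$ for $0<|x|\le r$ and*
$$\lambda\int_{\varepsilon/\lambda}^{r}\frac{dt}{\omega(t)}\ge V.$$

*Then there exists $x_\varepsilon\in\Omega$ such that*

(i) *$f(x_\varepsilon)+\lambda d(x_\varepsilon,\bar x)k\in f(\bar x)+(\lambda r-\varepsilon)k-A$ for all $A\in\mathcal C$, and $x_\varepsilon$ is $\lambda rk$-nondominated with respect to $B$;*

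(ii) *$d(x_\varepsilon,\bar x)\le r$;*

(iii) *$x_\varepsilon$ is a $\lambda$-Ekeland point with respect to $B$.*

*Proof.* If $V=0$, then $\mathcal U$ is a singleton. In this case we take $T\equiv r$ below and read all terms containing $\omega$ as zero.

*Step 1: a radius for each union.* For $A\in\mathcal U$, let $v(A)\in[0,V]$ be the supremum in Definition 2.4 restricted to chains ending at $A$. Define $T(A)\in[\varepsilon/\lambda,r]$ by
$$\lambda\int_{\varepsilon/\lambda}^{T(A)}\frac{dt}{\omega(t)}=v(A).$$
If $A\subset A'$, then $v(A)\ge v(A')+e(A',A)$. Since $\omega$ is nondecreasing, it follows that
$$\lambda T(A)\ge\lambda T(A')+e(A',A)\,\omega(T(A')). \tag{3}$$

*Step 2: an invariant set.* Put
$$S:=\big\{x\in\Omega\ \big|\ |x|\le r,\ \ \varphi_A(g(x))+\lambda|x|\le\lambda T(A)-\varepsilon\ \text{ for all }A\in\mathcal U\big\}.$$
This set contains $\bar x$. It is closed by (A4), since a finite minimum of l.s.c. functions is l.s.c.

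Let $u\prec x\in S$, $D:=C(f(u))$, $A\in\mathcal U$ and $A':=A\cup D$. By (A3), $A'+B(f(u))\subset A'$. Hence (2) and the triangle inequality give
$$\varphi_{A'}(g(u))+\lambda|u|\le\lambda T(A')-\varepsilon. \tag{4}$$
Taking $A=D$ and using (1), we get $|u|\le T(D)\le r$. For general $A$ there are two cases.

If $\varphi_{A'}(g(u))=\varphi_A(g(u))$, the inequality required for $A$ follows from (4) and $T(A')\le T(A)$.

Otherwise $\varphi_{A'}(g(u))=\varphi_D(g(u))\ge-\varepsilon$, so (4) forces $|u|\le T(A')$. Then (3) and (4) yield
$$\varphi_A(g(u))+\lambda|u|\le\lambda T(A')-\varepsilon+e(A',A)\,\omega(T(A'))\le\lambda T(A)-\varepsilon.$$
Thus $u\in S$, and $S$ is invariant.

*Step 3: existence.* Let $\Phi:=\inf_{A\in\mathcal U}\varphi_A\circ g$ on $S$. For $x\in S$, $A\in\mathcal U$ and $D:=C(f(x))$, we have
$$\varphi_A(g(x))\ge\varphi_{A\cup D}(g(x))\ge\varphi_D(g(x))-V\omega(r)\ge-\varepsilon-V\omega(r).$$
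So $\Phi$ is finite and bounded below.

Given $\eta>0$, choose a chain whose sum of gaps exceeds $V-\eta$, and let $A_0$ be its largest member. Then $e(A\cup A_0,A_0)<\eta$ for all $A\in\mathcal U$. Therefore $\Phi\le\varphi_{A_0}\circ g\le\Phi+\eta\,\omega(r)$ on $S$. As a uniform limit of l.s.c. functions, $\Phi$ is l.s.c.

If $u\prec x\in S$, apply (2) to $A\cup C(f(u))$ and take the infimum over $A$. This gives $\Phi(u)+\lambda d(u,x)\le\Phi(x)$. Lemma 2.3 now provides $x_\varepsilon\in S$ satisfying (iii). Membership in $S$ gives (ii) and the first part of (i).

*Step 4: the second part of* (i). Suppose that $b:=f(x_\varepsilon)-\lambda rk-f(u)\in B(f(u))\setminus\{0\}$ for some $u$, and put $D:=C(f(u))$. By (A3), $D+b\subset D$, and in particular $b\in D$. Hence
$$-\varepsilon\le\varphi_D(g(u))\le\varphi_D(g(x_\varepsilon))-\lambda r\le-\varepsilon-\lambda|x_\varepsilon|.$$
Thus $x_\varepsilon=\bar x$, and then $\varphi_D(0)=0$ gives $\lambda r=\varepsilon$. Now $b\in D\setminus\{0\}$ contradicts the assumption on $\bar x$. □

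**Corollary 3.2.** *Assume* (A1)–(A4), *$V<\infty$, and $\|g(x)\|\le L|x|$ on $\Omega$ for some $L>0$, where $\bar x$ is $\varepsilon k$-nondominated. Then* (i)–(iii) *of Theorem 3.1 hold with*
$$r=\frac\varepsilon\lambda\exp\Big(\frac{LV}\lambda\Big).$$

*Proof.* Take $\omega(t)=Lt$. □

**Remark 3.3.** The case $V=0$ recovers the principles for minimal solutions in [1]. An $\varepsilon k$-minimal point $\bar x$ is, by definition, $\varepsilon k$-nondominated for the constant map $\bar C:=C(f(\bar x))$. Take $\lambda=r=\sqrt\varepsilon$.

- With $B\equiv\bar C$ and the inclusion hypothesis (A4″) of [1], we obtain [1, Theorem 3.12].
- With $B\equiv\bar B$ and hypothesis (A4′) of [1], we obtain [1, Theorem 3.8]. Here lower semicontinuity is imposed on $f-f(\bar x)$, the form in which the proof in [1] uses it.

Neither boundedness from below nor the norm of $Y$ is needed in this case. For refinements of this kind with a fixed set, see [3, 11]. The new content of Theorem 3.1 is the case $V>0$. An integral condition on the radius, similar in form to (A5), occurs for a different purpose in Zhong's scalar principle [15].

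**Remark 3.4.** Two classes satisfy (A3) with $B=C$ and have finite length.

(a) *Bishop–Phelps cones with arbitrarily varying aperture.* Let $A_\alpha=\{y\mid\alpha\|y\|\le\ell(y)\}$ for $0<\alpha_0\le\alpha\le\alpha_1$, where $\ell\in Y^*$ and $\sigma:=\ell(k)-\alpha_1\|k\|>0$. These cones are nested and contain a common ball $k+\rho\mathbb B$. For $\alpha<\beta$ and $a\in A_\alpha$, one has $a+\sigma^{-1}(\beta-\alpha)\|a\|k\in A_\beta$. Taking $a=\varphi_{A_\alpha}(y)k-y$ gives $V\le(1+\|k\|/\rho)(\alpha_1-\alpha_0)/\sigma$.

(b) *Two objectives.* Consider closed convex cones in $\mathbb R^2$ that contain $k+\rho\mathbb B$ and lie in one half-plane. The union of two such sectors is convex. In coordinates with $k=(0,1)$, we have $\varphi_A(a,b)=b+\theta_+a^++\theta_-a^-$. The slopes $\theta_\pm$ are bounded and monotone along chains, so $V<\infty$.

### 3.2 Finitely many objectives

We now take $B=C$ and drop both (A3) and the finiteness of $V$. Instead we assume:

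**(A6)** There is $\rho>0$ such that every member of $\mathcal C$ is a proper closed convex cone containing $k+\rho\mathbb B$.

This implies (A2). Let $\mathcal F$ be the set of nonempty finite subfamilies of $\mathcal C$. For $F\in\mathcal F$, put
$$A_F:=\operatorname{cl}\sum_{A\in F}A,\qquad\varphi_F:=\varphi_{A_F},\qquad m_F:=\min_{A\in F}\varphi_A.$$
The *convexity defect* of $\mathcal C$ is
$$\delta:=\sup_{F\in\mathcal F}e\Big(A_F,\bigcup_{A\in F}A\Big).$$
Thus $m_F\le\varphi_F+\delta\|\cdot\|$ whenever $\delta<\infty$, and $\delta=0$ iff pairwise unions are convex. If $\delta<\infty$, every $A_F$ is proper, and Lemma 2.2(b) gives $\delta\le2/\rho$.

**Theorem 3.5 (Variational principle, finite-dimensional case).** *For each $n\ge2$ there is a constant $c_n>0$ with the following property. Assume* (A1), (A6) *and $\dim Y=n$. Let $f$ be $L$-Lipschitz with $L>0$, and let $\bar x$ be $\varepsilon k$-nondominated. Suppose that $\lambda\ge6L\sqrt{\delta/\rho}$, and put*
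$$r:=\frac{4\varepsilon}\lambda\exp\Big(c_n\Big(\frac L{\rho\lambda}\Big)^{n/2}\Big).$$
*Then there exists $x_\varepsilon\in\Omega$ such that*

(i) *$x_\varepsilon$ is $\lambda rk$-nondominated;*

(ii) *$d(x_\varepsilon,\bar x)\le r$;*

(iii) *$x_\varepsilon$ is a $\lambda$-Ekeland point.*

The proof needs two lemmas. The first passes to a parallel body and estimates a spherical cap, a device familiar from Dudley's work [4] on approximating convex bodies.

**Lemma 3.6.** *Let $\dim Y=n\ge2$. There is $a_n>0$, depending only on $n$, and a function $\mu$ with values in $[0,a_n]$, defined on the proper closed convex cones containing $k+\rho\mathbb B$, such that*
$$\mu(A)-\mu(A')\ge\big(\rho\,e(A',A)\big)^{n/2}\quad\text{whenever }A\subset A'.$$

*Proof.* By John's theorem, $Y^*$ carries a Euclidean norm with $\|w\|\le\|w\|_2\le\sqrt n\|w\|$. We work in the hyperplane $H=\{w\mid w(k)=1\}$, of dimension $m=n-1$. Let $\kappa_i$ be the volume of the Euclidean unit $i$-ball, with $\kappa_0=1$.

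Each $W_A$ has Euclidean diameter at most $R:=2\sqrt n/\rho$. Its closed $R$-neighborhood $\widetilde W_A$ in $H$ therefore has volume at most $\kappa_m(2R)^m$.

Let $A\subset A'$, so that $W_{A'}\subset W_A$. Choose $w\in W_A$ at maximal Euclidean distance $h\le R$ from $W_{A'}$. By Lemma 2.2(b), $e(A',A)\le h$.

Suppose that $h>0$, and let $w'$ be the projection of $w$ onto $W_{A'}$. Then $\widetilde W_{A'}$ lies in the half-space $\{v\mid\langle v-w',w-w'\rangle\le Rh\}$. The ball of radius $R$ about $w$ lies in $\widetilde W_A$ and has a cap of height $h$ outside this half-space. The cap contains a cone of height $h$ over an $(m-1)$-ball of radius $\sqrt{Rh}$. Hence
$$\operatorname{vol}\widetilde W_A-\operatorname{vol}\widetilde W_{A'}\ge\frac{\kappa_{m-1}}m R^m\Big(\frac hR\Big)^{n/2},$$
which also holds if $h=0$. Take $\mu(A):=m(2\sqrt n)^{n/2}\operatorname{vol}(\widetilde W_A)/(\kappa_{m-1}R^m)$. □

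The second lemma replaces transitivity. If $x$ improves sufficiently on $\bar x$ with respect to some cone, this remains true after a step made with any other cone.

Put $M:=L/\rho$. Under the assumptions of Theorem 3.5, we have $\delta LM\le\lambda^2/36$ and $\delta L\le2M$. Consequently
$$\delta L\le\lambda/4,\qquad\delta L(1+4M/\lambda)\le3\lambda/4. \tag{5}$$

**Lemma 3.7.** *Under the assumptions of Theorem 3.5, let $u\prec x$, and let $A\in\mathcal C$ satisfy $\varphi_A(g(x))\le-\varepsilon-\lambda|x|/4$. Then*
$$\varphi_A(g(u))\le\varphi_A(g(x))-\lambda d(u,x)/4.$$

*Proof.* Put $D:=C(f(u))$, $\tau:=d(u,x)$ and $s:=f(u)-f(x)$. Then $\|s\|\le L\tau$ and $\varphi_D(s)\le-\lambda\tau$. Extend the step beyond its endpoint by setting
$$\theta:=1+\frac{\lambda|x|}{4M\tau},\qquad z:=g(x)+\theta s.$$
By (1) and Lemma 2.2(b),
$$\varphi_D(z)\ge\varphi_D(g(u))-(\theta-1)M\tau\ge-\varepsilon-\lambda|x|/4\ge\varphi_A(g(x)). \tag{6}$$
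Also $\|z\|\le L(|x|+\theta\tau)\le L(1+4M/\lambda)\theta\tau$. Sublinearity of $\varphi_{\{A,D\}}$ and (5) give
$$\min\{\varphi_A(z),\varphi_D(z)\}\le\varphi_A(g(x))+\theta\varphi_D(s)+\delta\|z\|\le\varphi_A(g(x))-\theta\lambda\tau/4.$$
By (6), this minimum equals $\varphi_A(z)$. Since $g(u)=(1-1/\theta)g(x)+z/\theta$, the claim follows from the convexity of $\varphi_A$. □

*Proof of Theorem 3.5.* Put $J:=a_n(4M/\lambda)^{n/2}$ and $c_n:=4^{n/2}a_n\log3$, so that $r=4\cdot3^J\varepsilon/\lambda$.

*Step 1: levels.* Assign to $F\in\mathcal F$ the level
$$j(F):=\big\lfloor(4M/\lambda)^{n/2}\mu(A_F)\big\rfloor\in[0,J].$$
Let $F\subset G$. Lemma 3.6 gives $j(G)\le j(F)$ and, since $n\ge2$,
$$L\,e(A_G,A_F)\le(j(F)-j(G)+1)\lambda/4.$$
Define
$$\psi_F:=\inf\{\varphi_G\mid G\in\mathcal F,\ G\supset F,\ j(G)=j(F)\}.$$
This function is $1/\rho$-Lipschitz, vanishes at $0$, and satisfies $\psi_F\le\varphi_F$. Apply the preceding gap estimate to all supersets of $G$ of level $j(G)$. This gives, for $F\subset G$ and $x\in\Omega$,
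$$\varphi_F(g(x))\le\psi_G(g(x))+(j(F)-j(G)+1)\lambda|x|/4. \tag{7}$$

*Step 2: an invariant set.* Let $S$ consist of the points $x$ with $|x|\le r$ that satisfy, for each $F\in\mathcal F$, at least one of
$$m_F(g(x))+\lambda|x|/4\le-\varepsilon, \tag{$\alpha_F$}$$
$$\psi_F(g(x))+\lambda|x|\le(3^{j(F)}-1)\varepsilon. \tag{$\beta_F$}$$
The set $S$ is closed and contains $\bar x$. Let $u\prec x\in S$, $D:=C(f(u))$, $F\in\mathcal F$ and $G:=F\cup\{D\}$.

Suppose first that $(\alpha_G)$ holds at $x$, with the minimum attained at $A\in G$. Lemma 3.7 gives
$$\varphi_A(g(u))+\lambda|u|/4\le-\varepsilon\qquad\text{and}\qquad\varphi_A(g(u))<-\varepsilon.$$
By (1), $A\ne D$. Hence $A\in F$, and $(\alpha_F)$ holds at $u$. Note that this case cannot occur for $F=\{D\}$.

Otherwise $(\beta_G)$ holds at $x$. Every $G'\supset G$ satisfies $A_{G'}+D\subset A_{G'}$, so (2) shows that $(\beta_G)$ also holds at $u$. Suppose now that $(\alpha_F)$ fails at $u$, or that $F=\{D\}$. By (1), we then have $m_G(g(u))\ge-\varepsilon-\lambda|u|/4$. Using (7) for the pair $G\subset G$, and then (5), we obtain
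$$\psi_G(g(u))\ge m_G(g(u))-\delta L|u|-\lambda|u|/4\ge-\varepsilon-3\lambda|u|/4.$$
Together with $(\beta_G)$, this yields
$$\lambda|u|/4\le3^{j(G)}\varepsilon. \tag{8}$$
The choice $F=\{D\}$ proves that $|u|\le r$.

For general $F$, put $l:=j(F)-j(G)$. If $l=0$, then $\psi_F\le\psi_G$, so $(\beta_F)$ holds at $u$. If $l\ge1$, then (7), $(\beta_G)$ and (8) give
$$\psi_F(g(u))+\lambda|u|\le(l+2)3^{j(G)}\varepsilon-\varepsilon\le(3^{j(F)}-1)\varepsilon,$$
because $l+2\le3^l$. Hence $u\in S$, and $S$ is invariant.

*Step 3: conclusion.* The function $\Phi:=\inf_{F\in\mathcal F}\varphi_F\circ g$ is $M$-Lipschitz and vanishes at $\bar x$, so it is bounded on $S$. Applying (2) to $A_{F\cup\{C(f(u))\}}$ shows that $\Phi(u)+\lambda d(u,x)\le\Phi(x)$ whenever $u\prec x$. Lemma 2.3 gives $x_\varepsilon\in S$ satisfying (ii) and (iii).

For (i), let $u\in\Omega$ and $D:=C(f(u))$. Either alternative for $F=\{D\}$, combined with (7) in the second case, gives
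$$\varphi_D(g(x_\varepsilon))\le(3^J-1)\varepsilon<\lambda r-\varepsilon.$$
If $f(x_\varepsilon)-\lambda rk-f(u)$ belonged to $D$, we would get $\varphi_D(g(u))<-\varepsilon$, contrary to (1). □

**Corollary 3.8.** *Assume* (A1), (A6) *and $2\le\dim Y=n<\infty$. Let $f$ be $L$-Lipschitz with $L>0$, and let pairwise unions in $\mathcal C$ be convex. If $\varepsilon$ is below a threshold depending only on $n$ and $L/\rho$, then every $\varepsilon k$-nondominated point lies within $\sqrt\varepsilon$ of a $\lambda$-Ekeland point, where*
$$\lambda=\frac L\rho\Big(\frac{3c_n}{\log(1/\varepsilon)}\Big)^{2/n}.$$

*Proof.* Here $\delta=0$ and $r=4\varepsilon^{2/3}/\lambda$, which is at most $\sqrt\varepsilon$ for small $\varepsilon$. □

## 4 Sharpness of the variational principles

All our examples use the following construction.

**Lemma 4.1.** *Let $A_1,\dots,A_N$ be cones as in* (A2), *and let $v_i\in A_i$ and $\tau_i>0$. For $0\le j\le N$, put*
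$$t_j:=\sum_{i\le j}\tau_i,\qquad z_j:=\sum_{i\le j}\tau_i(v_i+\lambda k).$$
*Assume that the $z_j$ are distinct and that*
$$z_j-\varepsilon k\notin A_j\quad\text{for }1\le j\le N. \tag{9}$$
*Let $\Omega:=\{t_0,\dots,t_N\}\subset\mathbb R$ and $f(t_j):=-z_j$. Let $C(-z_j):=A_j$ for $j\ge1$, and $C:=A_1$ elsewhere. Then $f$ is Lipschitz with constant $\max_i\|v_i+\lambda k\|$, the point $0$ is $\varepsilon k$-nondominated, and no point other than $t_N$ is a $\lambda$-Ekeland point.*

*Proof.* The Lipschitz bound follows from the triangle inequality. Nondomination follows from (9) and $-\varepsilon k\notin A_1$. Finally, $f(t_{j-1})-f(t_j)-\lambda\tau_jk=\tau_jv_j\in A_j$, so $t_j\prec t_{j-1}$. □

**Theorem 4.2 (Sharpness of the radii).** *In each of the following cases there is a problem on a finite subset of $\mathbb R$, with nested pointed polyhedral cones, for which $0$ is $\varepsilon k$-nondominated.*

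(a) *Given $\varepsilon,\lambda,L,V>0$ and $r<(\varepsilon/\lambda)e^{LV/\lambda}$, one can arrange that $Y=\mathbb R^2$ with a suitable norm, $f$ is $L$-Lipschitz, $\mathcal C$ has length $V$, and no $\lambda$-Ekeland point lies within $r$ of $0$.*

(b) *Given $n\ge3$, $\varepsilon>0$ and $0<\lambda\le1/9$, one can arrange that $Y=(\mathbb R^n,\|\cdot\|_\infty)$, $L=n+1$, $\rho=1/(3n)$, and every $\lambda$-Ekeland point has distance from $0$ at least*
$$\frac{\varepsilon}{8\lambda}\,4^{(36\lambda)^{-n/2}}.$$

*Proof.* (a) Take $k=(0,1)$ and $\|(a,b)\|=\max\{|a|,|b|/\Theta\}$ with $\Theta\ge1+V+\lambda/L$. For $N\ge2$, put
$$\theta_j:=1+\frac{(j-1)V}{N-1},\qquad A_j:=\{(a,b)\mid b\ge\theta_j|a|\},\qquad v_j:=L(1,\theta_j).$$
Then $\varphi_{A_j}(a,b)=b+\theta_j|a|$, so the length is $V$. Also $\|v_j+\lambda k\|=L$.

For $0<\varepsilon_0<\varepsilon$, choose the $\tau_j$ so that
$$t_j=\frac{\varepsilon_0}\lambda\Big(1+\frac{LV}{(N-1)\lambda}\Big)^{j-1}\quad\text{for }j\ge1.$$
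Write $z_j=(Lt_j,b_j)$. The quantity $b_j-\theta_jLt_j$ equals $\varepsilon_0$ for $j=1$. For $j\ge2$, its increment is
$$\lambda(t_j-t_{j-1})-(\theta_j-\theta_{j-1})Lt_{j-1}=0.$$
Thus (9) holds. For $N$ large and $\varepsilon_0$ close to $\varepsilon$, we have $t_N>r$.

(b) In this part, $|\cdot|$ denotes the Euclidean norm of $\mathbb R^{n-2}$. Put $\nu:=\lfloor1/(3\sqrt\lambda)\rfloor$ and $h:=1/\nu$. Then $\lambda\le h^2/9$ and $\nu\ge(36\lambda)^{-1/2}$.

The grid $\{0,h,\dots,1\}^{n-2}$ has a Hamiltonian path with $P\ge\nu^{n-2}$ edges, each of length $h$. Traverse it back and forth to obtain points $p_0,p_1,\dots$. The map $i\mapsto p_i$ is injective on each block $\{lP,\dots,(l+1)P\}$. Put $N:=\nu^2P\ge\nu^n$, and $s_i:=2+h^2\lfloor i/P\rfloor\in[2,3]$ for $1\le i\le N$.

Write the points of $Y$ as $(\xi,\sigma,b)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$, and take $k=(0,0,1)$. Define
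$$w_i(\xi,\sigma):=2\langle p_i,\xi\rangle+(s_i-|p_i|^2)\sigma,$$
so that $w_i(\xi,1)=|\xi|^2+s_i-|\xi-p_i|^2$. Put
$$A_j:=\{(\xi,\sigma,b)\mid b\ge\|(\xi,\sigma)\|_\infty,\ \ b\ge w_i(\xi,\sigma)\text{ for }1\le i\le j\},$$
$$v_j:=\big(p_{j+1},\,1,\,|p_{j+1}|^2+s_j-h^2\big),\qquad\tau_j:=4^{j-1}\varepsilon/(2\lambda).$$
The cones are nested and pointed. Since $|w_i|\le(3n-3)\|\cdot\|_\infty$, they contain $k+\frac1{3n}\mathbb B$. Also $\|v_j+\lambda k\|_\infty\le n+1$. The $z_j$ are distinct, because their $\sigma$-coordinates are the $t_j$.

We check that $v_j\in A_j$. Its last coordinate is at least $1=\|(p_{j+1},1)\|_\infty$. For $i\le j$, either $|p_{j+1}-p_i|\ge h$, or $p_i=p_{j+1}$. In the second case, injectivity on blocks gives $s_i\le s_j-h^2$. In both cases $w_i(p_{j+1},1)\le|p_{j+1}|^2+s_j-h^2$, as required.

To check (9), evaluate the linear form $b-w_j(\xi,\sigma)$ at $z_j$. The value is
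$$E_j=\sum_{i\le j}\tau_i\big(\lambda+s_i-s_j-h^2+|p_{i+1}-p_j|^2\big).$$
The bracket equals $\lambda$ for $i=j$. For $i=j-1-l$ with $l\ge0$, it is at most $\lambda+(l^2-1)h^2$. Hence $E_1=\varepsilon/2$, and for $j\ge2$,
$$\frac{E_j}{\tau_j}\le\frac43\lambda+\frac{h^2}4\sum_{l=0}^\infty\frac{l^2-1}{4^l}=\frac43\lambda-\frac4{27}h^2\le0.$$
Here we extended the sum by nonnegative terms. So $E_j<\varepsilon$ for all $j$, which gives (9). Finally, $t_N\ge\tau_N=4^N\varepsilon/(8\lambda)$ and $N\ge(36\lambda)^{-n/2}$. □

**Remark 4.3.** For $n=2$, part (a) with $L=V=1$, $\lambda\le1$ and $\Theta=3$ gives examples with fixed norm and $\rho=1/5$. Thus, for every $n\ge2$ and small $\varepsilon$, the weight $c(\log(1/\varepsilon))^{-2/n}$ with a sufficiently small $c>0$ cannot guarantee even radius $1$. The order in Corollary 3.8 is therefore optimal.

These examples satisfy all hypotheses of [1, Theorem 4.7], since $\Omega$ is finite and every cone lies in the solid convex cone $A_1$. So the direct vector analogue of that theorem is false. Letting $L\to\infty$ in (a) also shows that some bound on the growth of $f$, as in (A5), is needed when $V>0$.

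We say that a family of cones has the *Ekeland property* iff for all $L,\lambda,r>0$ there is $\varepsilon>0$ with the following property. In every problem (VVOP) with an $L$-Lipschitz objective and an ordering map with values in the family, each $\varepsilon k$-nondominated point lies within $r$ of a $\lambda$-Ekeland point.

**Theorem 4.4 (Characterization).**

(a) *If $2\le\dim Y<\infty$, a family satisfying* (A6) *has the Ekeland property if and only if the union of any two of its members is convex.*

(b) *If $\dim Y=\infty$, then for every $k\ne0$ there is a nested sequence of pointed cones that satisfies* (A6) *and does not have the Ekeland property.*

*Proof.* (a) Sufficiency follows from Theorem 3.5 with $\delta=0$.

For necessity, suppose that $E:=A\cup A'$ is not convex. Choose $a\in A$ and $a'\in A'$ with $a+a'\notin E$. Since $E$ is closed, we can fix $\lambda>0$ such that the vectors $q:=a+\lambda k\in A$ and $q':=a'+\lambda k\in A'$ satisfy $q+q'\notin E$. Then $q$ and $q'$ are linearly independent, since otherwise their sum would be a nonnegative multiple of one of them.

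In Lemma 4.1, alternate the pairs $(A,a)$ and $(A',a')$, and take all $\tau_j$ equal to $\tau$. The points
$$z_{2i}=\tau i(q+q'),\qquad z_{2i+1}=\tau\big(i(q+q')+q\big)$$
are distinct. They lie outside the closed cone $E$ for $i\ge i_0$, where $i_0$ does not depend on $\tau$. Since $E+\varepsilon k\subset E$, condition (9) holds for these indices and every $\varepsilon>0$. Given $\varepsilon$, it holds for the finitely many remaining indices once $\tau$ is small, because $-\varepsilon k\notin E$.

The Lipschitz constant $\max\{\|q\|,\|q'\|\}$ does not depend on $\varepsilon$, while $t_N=N\tau$ is arbitrarily large. So the Ekeland property fails.

(b) Write $Y=Z\oplus\mathbb Rk$ with a closed hyperplane $Z$. Inductively choose unit vectors $u_j\in Z$ and $u_j^*\in Z^*$ with $u_j^*(u_j)=1$ and $u_i^*(u_j)=0$ for $i<j$. Put
$$A_j:=\{a+bk\mid a\in Z,\ b\ge\|a\|,\ \ b\ge16u_i^*(a)\text{ for }i<j\}.$$
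These nested pointed cones contain $\{a+bk\mid b\ge16\|a\|\}$, so (A6) holds.

Take $\lambda=1$, $v_j:=u_j+k\in A_j$ and $\tau_j:=4^{j-2}\varepsilon$. Write $z_j=a_j+b_jk$, so that $b_j=2t_j$. Then $b_1<\varepsilon$, and for $j\ge2$,
$$16u_{j-1}^*(a_j)\ge16(\tau_{j-1}-t_{j-2})\ge\tfrac83\tau_j\ge b_j.$$
Thus (9) holds for every $\varepsilon$ and $N$. The Lipschitz constant is at most $1+2\|k\|$, and $t_N\to\infty$ as $N\to\infty$. □

By the proof of part (a), some positive lower bound on $\lambda$ is unavoidable in Theorem 3.5 when $\delta>0$. We do not know whether the order $\sqrt\delta$ of our bound is optimal.

## 5 Applications to necessary optimality conditions

The multiplier in [1, Theorem 5.5] is a subgradient of a scalarization that involves the whole ordering map. The vector conclusion of Theorem 3.5 gives a multiplier in the dual of the ordering cone at the new point. We write $\partial_M$ and $N(\cdot\,;\Omega)$ for the limiting subdifferential and the limiting normal cone [10].

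**Theorem 5.1.** *Let $\Omega$ be a closed subset of an Asplund space $X$, let $f:X\to Y$ be $L$-Lipschitz, and let the assumptions of Theorem 3.5 hold. Suppose also that $C$ is inner semicontinuous on $f(\Omega)$, that is, $\operatorname{dist}(a,C(y'))\to0$ whenever $a\in C(y)$ and $y'\to y$ in $f(\Omega)$. Then, at the point $x_\varepsilon$ of Theorem 3.5, there is $w\in Y^*$ with $w\ge0$ on $C(f(x_\varepsilon))$, $w(k)=1$, and*
$$0\in\partial_M(w\circ f)(x_\varepsilon)+N(x_\varepsilon;\Omega)+2\lambda B_{X^*}.$$

*Proof.* Put $D:=C(f(x_\varepsilon))$. For $y\in Y$, the vector $a:=\varphi_D(y)k-y$ belongs to $D$. Lemma 2.2 gives
$$\varphi_{C(f(x))}(y)\le\varphi_D(y)+\rho^{-1}\operatorname{dist}(a,C(f(x))).$$
The last term tends to zero as $x\to x_\varepsilon$ in $\Omega$. All these functionals are $1/\rho$-Lipschitz and positively homogeneous, and the unit sphere of $Y$ is compact. Hence $\varphi_{C(f(x))}\le\varphi_D+(\lambda/L)\|\cdot\|$ for all $x\in\Omega$ near $x_\varepsilon$.

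By Theorem 3.5(iii), $\varphi_{C(f(x))}(f(x)-f(x_\varepsilon))\ge-\lambda\|x-x_\varepsilon\|$ on $\Omega$. Therefore $x_\varepsilon$ is a local minimizer on $\Omega$ of
$$x\mapsto\varphi_D(f(x)-f(x_\varepsilon))+2\lambda\|x-x_\varepsilon\|.$$
Fermat's rule and the sum rule for Lipschitz functions plus one l.s.c. function [10, Theorem 3.36] give
$$0\in\partial_M\big[\varphi_D(f(\cdot)-f(x_\varepsilon))\big](x_\varepsilon)+N(x_\varepsilon;\Omega)+2\lambda B_{X^*}.$$
Since $\varphi_D$ and $f$ are Lipschitz and $\dim Y<\infty$, the chain rule [10, Corollary 3.43] applies. It shows that the first set is contained in the union of the sets $\partial_M(w\circ f)(x_\varepsilon)$ over $w\in\partial\varphi_D(0)=W_D$. □

Neither the radius $r$ nor the error $2\lambda$ depends on a modulus of continuity of $C$.
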